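# Parameter estimation and optimal layer weights for multi-layer networks in the partial recovery regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best way to combine the layers of a network depends on unknown model parameters. We determine how accurately these parameters can be estimated when the degrees diverge but every method misclassifies a fixed fraction of the nodes. The model is the general multi-layer stochastic block model, with arbitrary fixed numbers of communities and layers. We first find the sharp threshold for estimation at the parametric rate. At almost every signal strength above it, we identify the limit experiment, compute the Fisher information explicitly, and construct an efficient estimator. The results extend below the spectral threshold. For the balanced planted partition model, they give the exact loss caused by learning the aggregation weights, which answers a question of Huang, Weng and Feng.

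*Keywords:* Cavity Method; Fisher Information; Layer Aggregation; Local Asymptotic Normality; Multi-layer Networks; Partial Recovery

## 1 Introduction

A stochastic block model (Holland et al., 1983) has two kinds of unknowns: the community labels, and the parameters that govern community sizes and connection probabilities. The established efficiency theory for the parameters goes through the labels. When the labels can be recovered, the likelihood of the network behaves like the likelihood with the labels observed. This leads to limit theorems for maximum likelihood, variational and spectral estimators (Celisse et al., 2012; Bickel et al., 2013; Tang et al., 2022).

That argument is unavailable in the partial recovery regime. With known parameters, the limits of label estimation in this regime are well understood (Deshpande et al., 2017; Lelarge and Miolane, 2019; Reeves, 2020; Chen et al., 2022). Much less is known about the parameters. For bounded degrees, Decelle et al. (2011) proposed learning them by belief propagation, and Mossel et al. (2015) estimated them consistently from cycle counts. Ghandali (2026) compares the Fisher information of the labelled graph, the observed graph and its short cycle counts in the sparse symmetric model. The closest work technically is El Alaoui et al. (2017). They obtained overlap fluctuations and finite-size corrections for a rank-one Gaussian model, excluding symmetric priors above the threshold.

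The question matters particularly for multi-layer networks, because the parameters decide how the layers should be combined. Huang, Weng and Feng (2020) derived the weights that minimize the error of spectral clustering under the balanced planted partition model, and proposed two algorithms to learn them. In their Section 2.3, they asked how well these weights can be estimated. They also pointed out that the limits of parameter estimation in this regime were unknown.

In this paper we address both questions. Our contribution is three-fold. Firstly, we locate the threshold for root-$n$ estimation in the general multi-layer model. It is the point at which every pair of communities becomes distinguishable better than by chance. Secondly, at almost every signal strength above this threshold, we derive the limit experiment and an efficient estimator. The Fisher information is obtained from a linear equation for a $K\times K$ matrix. To our knowledge, these two results are new for the general block model even with one layer. Thirdly, we find the exact cost of learning the aggregation weights.

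The proofs require neither a large signal nor the convergence of an algorithm. We reveal a few noisy labels and prove a differentiated version of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). This allows the cavity method (Talagrand, 2011) to be applied to derivatives of the posterior. We then remove the noisy labels by showing that they can be simulated from the network itself.

## 2 Estimating parameters in multi-layer networks without recovering communities

### 2.1 Definitions and problem statement

Fix $K\ge2$ and $L\ge1$. Let $e_a$ be the standard basis vectors of $\mathbb R^K$, let $\mathbf 1$ be the vector of ones, and put $J_K=\mathbf 1\mathbf 1^\top$. Write $\langle R,H\rangle=\operatorname{tr}(R^\top H)$. Let $\rho_\ell=\rho_{\ell,n}$ be given reference densities with $n\rho_\ell(1-\rho_\ell)\to\infty$, at any rate.

**Definition 1** (Multi-layer Stochastic Block Model, MSBM). The parameter is $\theta=(\pi,B_1,\dots,B_L)$, where $\pi$ is a positive probability vector and the $B_\ell$ are real symmetric $K\times K$ matrices. The labels $c_1,\dots,c_n$ are i.i.d. with law $\pi$. Given the labels, the edges $A^{(\ell)}_{ij}$, $i<j$, are independent Bernoulli$(\Omega^{(\ell)}_{c_ic_j})$ variables, where
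$$\Omega^{(\ell)}=\rho_\ell J_K+\sqrt{\rho_\ell(1-\rho_\ell)/n}\;B_\ell .\tag{1}$$
The law of the network $A$ is denoted by $P_{n,\theta}$.

The matrices $B_\ell$ need not be centered, definite or commuting. Put
$$Y^{(\ell)}_{ij}=\frac{A^{(\ell)}_{ij}-\rho_\ell}{\sqrt{\rho_\ell(1-\rho_\ell)}},\qquad \mathcal B(X)=\sum_\ell B_\ell XB_\ell,\qquad \theta^s=(\pi,\sqrt sB_1,\dots,\sqrt sB_L).$$
A subnetwork on a fraction $s$ of the nodes has parameter $\theta^s$.

A permutation $\gamma$ of $[K]$ relabels $\theta$ as $\gamma\theta$ without changing $P_{n,\theta}$. We therefore measure error by $d(\theta,\theta')=\min_\gamma|\gamma\theta-\theta'|$, where $|\cdot|$ is the Euclidean norm.

For $\Gamma\succeq0$, consider the Gaussian mixture
$$y=\Gamma^{1/2}e_c+\mathcal N(0,I_K),\qquad c\sim\pi.\tag{2}$$
Let $m=\mathbb E[e_c\mid y]$ and $V=\operatorname{diag}(m)-mm^\top$. Let $\psi(\Gamma)$ be the Kullback–Leibler divergence of the law of $y$ from $\mathcal N(0,I_K)$.

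**Definition 2** (Overlap Matrix and Threshold). The overlap matrix $Q=Q(\theta)$ is the maximizer of largest trace, over $R\succeq0$, of
$$\Phi(R)=\tfrac14\langle R,\mathcal B(R)\rangle+\inf_{\Gamma\succeq0}\big\{\psi(\Gamma)-\tfrac12\langle R,\Gamma\rangle\big\}.$$
Put $s_*(\theta)=\inf\{s>0:Q(\theta^s)\succ0\}$. We call $\theta$ *regular* if $Q(\theta)\succ0$ and $s\mapsto Q(\theta^s)$ is differentiable at $s=1$.

In the rest of Section 2, $m$ and $V$ refer to (2) with $\Gamma=\mathcal B(Q)$.

**Proposition 1.** *The matrix $Q$ is well defined and satisfies $Q=\mathbb E[mm^\top]$. It is positive definite if and only if the $K$ centers of the mixture are distinct. It is unchanged when multiples of $J_K$ are added to the $B_\ell$. Moreover, $Q(\theta^s)$ is nondecreasing in $s$.*

**Remark 1.** By monotonicity, $\theta^s$ is regular for almost every $s>s_*(\theta)$. Also $Q\succeq\pi\pi^\top$, so $s_*=0$ whenever the degree profiles $(e_a^\top B_\ell\pi)_{\ell\le L}$ are distinct. A positive threshold arises only when degrees fail to separate the communities, as in the planted partition model.

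### 2.2 The threshold for root-$n$ estimation

A *noisy label* of node $i$ is a draw from row $c_i$ of $W=\eta I_K+(1-\eta)J_K/K$, where $0<\eta<1$. The following algorithm guesses a few noisy labels and validates the guess on other nodes. It then uses three conditionally independent views of each held-out label, following the identifiability arguments of Kruskal (1977) and Allman et al. (2009).

**Algorithm 1** (Split-sample estimator). *Input:* $A$, $K$, $\epsilon\in(0,1/6)$ and $\delta\in(0,1/4)$.

1. Put $k=\lfloor\epsilon n\rfloor$. Set aside disjoint sets $\mathcal V_1,\mathcal V_2,\mathcal V_3$ of $k$ nodes, and call the rest $\mathcal V_0$. Choose disjoint sets $\mathcal U_1,\mathcal U_2,\mathcal U_3\subset\mathcal V_0$ of size $k$.
2. A *candidate* consists of a valid parameter $\theta'$ and a vector $v\in\mathbb R^K$, both with coordinates in $n^{-1}\mathbb Z\cap[-n,n]$, together with noisy labels for at most $2\delta n$ nodes of $\mathcal V_0$. For each candidate, compute the posterior marginals $m_j'$ under $\theta'$, given these noisy labels and the edges within $\mathcal V_0$. For $i\notin\mathcal V_0$ and $r=1,2,3$, let $y_{ir}$ be the element of $[K]$ nearest to
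$$n^{-1/2}\sum_{j\in\mathcal U_r}\sum_\ell Y^{(\ell)}_{ij}\,v^\top B'_\ell m'_j .$$
3. The *quality* of a candidate is the least singular value among the two joint probability matrices of $(y_{i1},y_{i2})$ and $(y_{i1},y_{i3})$. Select the candidate with the highest empirical quality on $\mathcal V_1$.
4. Fit $\sum_a\tilde\pi_a\bigotimes_{r=1}^3\tilde W_r(a,\cdot)$ by least squares to the empirical law of $(y_{i1},y_{i2},y_{i3})$ on $\mathcal V_2$. Here $\tilde\pi$ is a probability vector and the $\tilde W_r$ are stochastic matrices.
5. With $F=\operatorname{diag}(\tilde\pi)\tilde W_1$, output $\tilde\pi$ and the solutions $\tilde B_\ell$ of
$$F^\top\tilde B_\ell F=\sqrt n\,k^{-2}\sum_{i\ne j\in\mathcal V_2}Y^{(\ell)}_{ij}e_{y_{i1}}e_{y_{j1}}^\top .$$

The set $\mathcal V_3$ is reserved for a later proof. To remove the tuning parameters, enumerate the rational pairs $(\epsilon,\delta)$. For the $j$th pair, let $\hat\varsigma_j$ be the empirical quality on $\mathcal V_2$ of the selected candidate. Let $\tilde\theta$ be the output for the index $j\le n$ that maximizes $\hat\varsigma_j/j$.

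**Theorem 1.**

*(i) If $s_*(\theta)<1$, then $\sqrt n\,d(\tilde\theta,\theta_n)$ is tight under $P_{n,\theta_n}$ for every sequence $\theta_n\to\theta$.*

*(ii) If $s_*(\theta)>1$, no estimator has this property. Indeed, there is a direction $h\neq0$ such that $\|P_{n,\theta+Mh/\sqrt n}-P_{n,\theta}\|_{TV}\to0$ for every fixed $M$.*

### 2.3 Asymptotic Fisher information under general MSBM

For a direction $h=(\dot\pi,\dot B_1,\dots,\dot B_L)$, put $u_a=\dot\pi_a/\pi_a$ and $D=\sum_\ell\dot B_\ell QB_\ell$. Define
$$\mathcal A(u,N)=\mathbb E\big[VNV+V(u-N^\top m)m^\top\big].$$

**Proposition 2.** *If $\theta$ is regular, the linear equation*
$$X=\mathcal A\big(u,\,D+\mathcal B(X)\big)\tag{3}$$
*has a unique solution $X\in\mathbb R^{K\times K}$.*

With this solution, define the quadratic form
$$\mathcal I_\theta(h)=\sum_a\pi_au_a^2-u^\top X\mathbf 1+\frac12\sum_\ell\operatorname{tr}(\dot B_\ell Q\dot B_\ell Q)+\operatorname{tr}(DX).\tag{4}$$

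Let $G=\{\gamma:\gamma\theta=\theta\}$, and let $\Theta_G$ be the set of parameters fixed by $G$. For generic $\theta$, the group is trivial and $\Theta_G$ is the full model. Let $\Delta_{n,\theta}$ be the score of $P_{n,\theta}$ within $\Theta_G$, divided by $\sqrt n$. The next algorithm is Le Cam's one-step construction.

**Algorithm 2** (One-step estimator in $\Theta_G$).

1. Take the relabelling of $\tilde\theta$ nearest to $\Theta_G$. Round it to the nearest point $\bar\theta$ of a grid of mesh $n^{-1/2}$ in $\Theta_G$.
2. In an orthonormal basis $(h_j)$, form the matrix $\bar{\mathcal I}$ with columns $\Delta_{n,\bar\theta}-\Delta_{n,\bar\theta+h_j/\sqrt n}$.
3. Output $\hat\theta=\bar\theta+n^{-1/2}\bar{\mathcal I}^{-1}\Delta_{n,\bar\theta}$.

**Theorem 2.** *Let $\theta$ be regular, and let $\theta_n\in\Theta_G$ tend to $\theta$. Then $\mathcal I_\theta$ is positive definite, and the following hold.*

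*(i) On an enlarged probability space, there are random linear forms $\Delta_n^+$ with $\Delta_n^+(h)\overset d\to\mathcal N(0,\mathcal I_\theta(h))$ under $\theta_n$, such that for all $h_n\to h$,*
$$\frac{dP_{n,\theta_n+h_n/\sqrt n}}{dP_{n,\theta_n}}=\frac1{|G|}\sum_{\gamma\in G}\exp\Big\{\Delta_n^+(\gamma h)-\tfrac12\mathcal I_\theta(h)\Big\}+o_P(1).\tag{5}$$

*(ii) If $h$ is fixed by $G$, then $\Delta_n^+(h)-\Delta_{n,\theta_n}(h)\to0$ in $L^2$. Thus the model $\Theta_G$ is locally asymptotically normal. Its Fisher information divided by $n$ converges to the restriction $\mathcal I_G$ of $\mathcal I_\theta$.*

*(iii) Under $P_{n,\theta}$, the relabelling of $\hat\theta$ nearest to $\theta$ satisfies*
$$\sqrt n(\hat\theta-\theta)=\mathcal I_G^{-1}\Delta_{n,\theta}+o_P(1)\overset d\to\mathcal N(0,\mathcal I_G^{-1}).$$

**Remark 2.** By the convolution and local asymptotic minimax theorems (Le Cam and Yang, 2000), $\hat\theta$ is efficient. With observed labels we would have $Q=\operatorname{diag}(\pi)$ and $X=0$, and (4) would be the complete-data information. The matrix $X$ measures how the posterior marginals move when the parameter moves.

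**Remark 3.** When $G$ is nontrivial, (5) says that the full model converges to a Gaussian shift observed up to the action of $G$. In particular, the full model is not locally asymptotically normal at a regular balanced planted partition parameter.

### 2.4 Optimal estimation of the weights under balanced MPPM

The balanced multi-layer planted partition model (MPPM) is $\Theta_G$ for the full permutation group. Here $\pi$ is uniform and
$$B_\ell=\beta_\ell J_K+K\lambda_\ell P,\qquad P=I_K-J_K/K,$$
with $\beta,\lambda\in\mathbb R^L$ unknown.

Let $p_\ell$ and $q_\ell$ be the within- and between-community probabilities, and put $v_\ell=p_\ell(1-p_\ell)+(K-1)q_\ell(1-q_\ell)$. For assortative layers with sufficiently large degrees, Huang et al. (2020) expressed the error of spectral clustering on $\sum_\ell w_\ell A^{(\ell)}$ as a decreasing function of
$$\tau_n^w=\frac{n\{\sum_\ell w_\ell(p_\ell-q_\ell)\}^2}{\sum_\ell w_\ell^2v_\ell}.$$
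We allow weights of either sign. The maximum $\tau_n^*$ is attained at $w_\ell\propto(p_\ell-q_\ell)/v_\ell$, and $\tau^*_n\to K|\lambda|^2$. Let $\hat w$ be this weight vector evaluated at $\hat\theta$.

By symmetry, $Q=J_K/K^2+\alpha P/K$, where $\alpha$ depends only on $K$ and $|\lambda|$. Put
$$\lambda_c=\inf\{|\lambda|:\alpha>0\},\qquad \kappa=\frac{K^2|\lambda|^2}{K-1}\,\mathbb E\big[\operatorname{tr}(V^2)-m^\top Vm\big].$$

**Theorem 3.**

*(i) We have $\lambda_c^2\le\min\{1,\,4\log K/(K-1)\}$. The model is regular for almost every $|\lambda|>\lambda_c$. If $K=2$, then $\lambda_c=1$ and every $|\lambda|>1$ is regular.*

*(ii) At a regular point, $|\kappa|<1$ and*
$$\mathcal I_\theta(\dot\beta,\dot\lambda)=\frac{|\dot\beta|^2}2+\frac{(K-1)\alpha^2}2\Big\{|\dot\lambda_\perp|^2+\frac{1+\kappa}{1-\kappa}|\dot\lambda_\parallel|^2\Big\},\tag{6}$$
*where $\dot\lambda_\parallel$ and $\dot\lambda_\perp$ are the components of $\dot\lambda$ parallel and orthogonal to $\lambda$.*

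*(iii) At a regular point,*
$$n(\tau_n^*-\tau_n^{\hat w})\overset d\to\frac{2K}{(K-1)\alpha^2}\,\chi^2_{L-1}.$$
*Every estimator $\check w\ne0$ satisfies, with $h$ ranging over the MPPM directions,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|h|\le M}\mathbb E_{\theta+h/\sqrt n}\big[n(\tau_n^*-\tau_n^{\check w})\big]\ge\frac{2K(L-1)}{(K-1)\alpha^2}.$$

**Remark 4.** The spectral threshold of Huang et al. (2020) is $\tau^*=K$, that is, $|\lambda|=1$. For $K\ge11$, part (i) gives $\lambda_c<1$, in line with Banks et al. (2016). The weights can then be estimated at rate $n^{-1/2}$ in a range where the aggregated matrices have no informative outlying eigenvalue.

**Remark 5.** For $K=2$, let $T=\tanh(|\lambda|^2\alpha+|\lambda|\sqrt\alpha Z)$ with $Z$ standard normal. Then $\alpha=\mathbb ET^2$ and $\kappa=|\lambda|^2(1-3\alpha+2\mathbb ET^4)$. This is the cavity eigenvalue $\mu_2$ of El Alaoui et al. (2017).

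If $|\lambda|^2=1+\delta$ with $\delta\downarrow0$, then $\alpha\sim\delta$ and $1-\kappa\sim2\delta$. The information is asymptotic to $\delta/2$ along $\lambda$ and to $\delta^2/2$ in each orthogonal direction. Near the threshold, the weights are therefore much harder to estimate than the total signal strength.

## 3 Conclusions and Discussions

We have determined when the parameters of a multi-layer block model can be estimated at the parametric rate under partial recovery, and with what variance. Several questions remain.

- Our estimators take exponential time. We have not determined the efficiency of the two practical algorithms of Huang et al. (2020). Theorem 3 provides a benchmark for them.
- Theorem 1 omits the boundary $s_*=1$. Theorem 2 omits a null set of signal strengths, which includes the phase transitions of $Q$.
- The numbers $K$ and $L$ are fixed and the degrees diverge. Bounded degrees would call for an infinite-dimensional version of (3).

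## 4 Appendix

### 4.1 Organization

Section 4.2 collects notation and elementary facts. Section 4.3 proves Proposition 1 and three lemmas on the posterior that are used throughout. Section 4.4 proves Proposition 2. Sections 4.5–4.7 prove Theorems 1–3.

### 4.2 Notations and Preliminaries

We work along an arbitrary sequence $\theta_n\to\theta$, and often omit $n$ from its coordinates. The direction $h$ may also vary with $n$, provided that it converges. Constants $C$ may depend on $\theta$, $h$ and $\eta$.

Under the *null law*, edges are independent Bernoulli$(\rho_\ell)$ and noisy labels are uniform. The $Y^{(\ell)}_{ij}$ then have mean zero and variance one, and they are uniformly $o(\sqrt n)$. Given labels $a,b$, the likelihood ratio of an edge to the null law is exactly $1+n^{-1/2}(B_\ell)_{ab}Y^{(\ell)}_{ij}$.

**Noisy labels.** Give each node a noisy label $z_i$, and reveal it independently with probability $t$. Let $\mathcal F_t$ be generated by $A$ and the revealed labels. Put
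$$m_i=\mathbb E[e_{c_i}\mid\mathcal F_t],\qquad Q_n(t)=\frac1n\sum_im_im_i^\top .$$
For $T\subset[n]$, let $\mu_T$ be the posterior law of $c_T$, and let $e_{c_T}$ be the indicator vector of $c_T$.

**Scores.** A dot denotes the derivative at $\sigma=0$ of a quantity computed under $\theta_n+\sigma h$, with the data held fixed. The complete-data score is $S=\sum_iS_i$, where
$$S_i=u_{c_i}+\frac12\sum_{j\ne i}\sum_\ell\frac{n^{-1/2}(\dot B_\ell)_{c_ic_j}Y^{(\ell)}_{ij}}{1+n^{-1/2}(B_\ell)_{c_ic_j}Y^{(\ell)}_{ij}} .$$
Given $c$, the edge terms are independent and centered. By Rosenthal's inequality, $S_i$, $S/\sqrt n$ and $\dot S/n$ are bounded in every $L^p$, and $\dot S/n$ converges to a constant.

The score of $\mathcal F_t$ is $\mathbb E[S\mid\mathcal F_t]$, and $\dot\mu_T=\operatorname{Cov}(S,e_{c_T}\mid\mathcal F_t)$. The observed information per node is (Louis, 1982)
$$\hat{\mathcal I}_n(t)=-n^{-1}\big\{\mathbb E[\dot S\mid\mathcal F_t]+\operatorname{Var}(S\mid\mathcal F_t)\big\}.\tag{7}$$
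It is bounded in every $L^p$. We use two further facts.

**(F1)** For bounded $h'$, the complete-data $\chi^2$ divergences between $\theta_n$ and $\theta_n+h'/\sqrt n$, in either order, are at most $e^{C|h'|^2}-1$. This follows from the product form of the likelihood, and it passes to any part of the data.

**(F2)** Let $Z$ be the likelihood ratio of the observations to the null law, and let $Z^{-i}$ be the same ratio without node $i$. Every positive or negative moment of $Z/Z^{-i}$ is bounded, conditionally on any true labels. The same holds when the observations of node $i$ follow the null law.

To see this, note that $Z/Z^{-i}$ is an average of products of independent factors. The $p$th moment of each edge factor is $1+O(1/n)$, so Jensen's inequality applies. An additional observation of the form (2) at each node does not affect the argument.

**Good sequences.** We call $t_n\to t>0$ *good* if the following hold at level $t_n$.

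- **(G1)** For $\phi\in\{S/\sqrt n,S^2/n\}$ and all nonempty $T$, $\mathbb E\|\operatorname{Cov}(\phi,e_{c_T}\mid\mathcal F_{t_n})\|_1^2\le C^{|T|}/n$.
- **(G2)** For each fixed $|T|$, both $\mu_T-\bigotimes_{j\in T}m_j$ and its derivative tend to zero in $L^1$.
- **(G3)** $Q_n(t_n)$ converges in probability to a deterministic matrix $\bar Q$.

Lemmas 1 and 2 below give these properties on average over $t$. By Markov's inequality and diagonalization, *any sets of levels whose Lebesgue measures are bounded below contain a good sequence, after passing to a subsequence.*

**The one-node model.** For $R\succeq0$, the model $\mathcal M(t,R)$ has $c\sim\pi$, conditionally independent observations $g_\ell\sim\mathcal N(RB_\ell e_c,R)$, and a noisy label revealed with probability $t$. Define $m$, $V$ and $\mathcal A$ from its posterior. At $t=0$, this posterior has the same law as in (2) with $\Gamma=\mathcal B(R)$.

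For a vector $u$ and matrices $M=(M_\ell)$, put
$$\mathsf s_a(u,M)=u_a+\sum_\ell e_a^\top M_\ell(g_\ell-RB_\ell e_a),\qquad N=\sum_\ell M_\ell RB_\ell .$$
Use primes for a second pair $(u',M')$, and abbreviate $\mathcal A=\mathcal A(u,N)$. Then
$$\mathbb E[V\mathsf s\,m^\top]=\mathcal A,\tag{8}$$
$$\mathbb E[(m^\top\mathsf s')(m^\top\mathsf s)]=\sum_a\pi_au'_au_a-u'^\top\mathcal A\mathbf 1+\sum_\ell\operatorname{tr}\big(M'_\ell RM_\ell^\top\mathbb E[mm^\top]\big)+\operatorname{tr}(N'\mathcal A).\tag{9}$$

Both identities follow from $\nabla_\ell m^\top=B_\ell V$ and Gaussian integration by parts given $c=a$:
$$\mathbb E[m_a\mathsf s_af]=\mathbb E\Big[m_a\Big(u_af+\sum_\ell e_a^\top M_\ell R\nabla_\ell f\Big)\Big].$$
For (8), apply this to both terms of $(V\mathsf s)_am_b=m_a\mathsf s_am_b-(m^\top\mathsf s)m_am_b$. For (9), apply it to $\mathsf s'$ with $f=m^\top\mathsf s$, whose gradient is $M_\ell^\top m+B_\ell V\mathsf s$.

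### 4.3 Proof of Proposition 1

The proof uses Lemmas 1–3 below, which do not depend on the proposition.

We have $\psi(\Gamma)\le\frac12\langle\operatorname{diag}\pi,\Gamma\rangle$, so $\Phi=-\infty$ unless $R\preceq\operatorname{diag}\pi$. As $\Phi$ is upper semicontinuous, its maximizers form a nonempty compact set. Lemma 2 shows that a maximizer of largest trace dominates all others, so it is unique.

Lemma 2 also identifies $Q$ as the limit of $\mathbb E[m_1m_1^\top]$ when $n\to\infty$ and then $t\to0$. Passing to a subnetwork decreases this matrix, which proves monotonicity. Adding a multiple of $J_K$ to $B_\ell$ is asymptotically a change of $\rho_\ell$, which proves invariance.

Along a good sequence, Lemma 3(i) shows that $m_n$ converges in law to the posterior in $\mathcal M(t,\bar Q)$. Letting $t\to0$ gives $Q=\mathbb E[mm^\top]$. If the centers are distinct, the Gaussian densities are linearly independent, so $Q\succ0$. If centers $a$ and $b$ coincide, then $m_a/\pi_a=m_b/\pi_b$ and $Q$ is singular. ∎

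**Lemma 1** (Pinning with derivatives). *Let $|T|=r\ge1$.*

*(i) If $\phi(c,A)$ is invariant under permutations of the nodes, then*
$$\int_0^1\mathbb E\|\operatorname{Cov}(\phi,e_{c_T}\mid\mathcal F_t)\|_1^2\,dt\le C^r\operatorname{Var}(\phi)/n.$$

*(ii) For fixed $r$, $\mu_T-\bigotimes_{j\in T}m_j$ and its derivative tend to zero in $L^1(dt\otimes P)$.*

*Proof.* First discard the noisy labels on $T$. For uniform $t$, the number $k$ of other revealed labels is uniform on $\{0,\dots,n-r\}$. By exchangeability, we may condition on $\mathcal G_k=\sigma(A,z_1,\dots,z_k)$ and take $T=\{k+1,\dots,k+r\}$.

(i) Put $\phi_k=\mathbb E[\phi\mid\mathcal G_k]$ and $\nu=\operatorname{Cov}(\phi,e_{c_T}\mid\mathcal G_k)$. Since $W$ is invertible,
$$\|\nu\|_1\le C^r\|W^{\otimes r}\nu\|_1=C^r\,\mathbb E\big[|\phi_{k+r}-\phi_k|\,\big|\,\mathcal G_k\big].$$
The average over $k$ of $\mathbb E(\phi_{k+r}-\phi_k)^2$ is at most
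$$r\operatorname{Var}(\phi)/(n-r+1)\le r^2\operatorname{Var}(\phi)/n.$$

The norm $\|\nu\|_1$ is the posterior mean absolute deviation of $\mathbb E[\phi\mid c_T,\mathcal G_k]$. Restoring the labels on $T$ leaves this function unchanged and reweights the posterior by a density at most $C^r$. This proves (i).

(ii) Let $m^{(k)}=\mathbb E[e_{c_n}\mid\mathcal G_k]$ and $S^{(k)}=\mathbb E[S\mid\mathcal G_k]$. As $m^{(k)}$ is a bounded martingale, $m^{(k+1)}-m^{(k)}\to0$ in probability for uniform $k$. We prove the same for its derivative.

For $k\le k'$, the law of total covariance gives
$$\dot m^{(k)}=\mathbb E[\dot m^{(k')}\mid\mathcal G_k]+\mathbb E\big[(S^{(k')}-S^{(k)})(m^{(k')}-m^{(k)})\mid\mathcal G_k\big].$$
Put $p=\lfloor n^{1/3}\rfloor$. Take $k$ uniform below $n-p$ and $k'-k$ uniform on $[p]$, and use the identity at both $k$ and $k+1$.

By Cauchy–Schwarz and orthogonality of martingale increments, the last term has mean absolute value $O(p/\sqrt n)$. For fixed $k'$, the first term is a martingale in $k$. The proof of (i) gives $\sum_{k'<n}\mathbb E|\dot m^{(k')}|^2\le Cn$, so its one-step increment has mean square $O(1/p)$. Hence $\dot m^{(k+1)}-\dot m^{(k)}\to0$ in probability.

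Now factor the predictive probability:
$$P(z_T\mid\mathcal G_k)=\prod_{i=1}^rP(z_{k+i}\mid\mathcal G_{k+i-1}).$$
Replacing each $\mathcal G_{k+i-1}$ by $\mathcal G_k$ changes the factors and their derivatives by $o_P(1)$, and the derivatives are tight. Every value of $z_T$ has conditional probability at least $C^{-r}$, so this approximation holds for all values of $z_T$. Inverting $W^{\otimes r}$ proves the claim in probability, with the labels on $T$ discarded.

Restoring those labels applies a smooth map that preserves product measures. It therefore preserves approximate factorization of a measure together with its derivative. Part (i) supplies uniform integrability. ∎

The concentration statement in the next lemma is a variant of results of Barbier (2021) and Chen and Issa (2025).

**Lemma 2** (Overlap). *We have $\int_0^1\mathbb E|Q_n(t)-\mathbb EQ_n(t)|\,dt\to0$. If $t_n\to t>0$, every limit point $\bar Q$ of $\mathbb EQ_n(t_n)$ dominates every maximizer of $\Phi$. Moreover, $|\bar Q-Q|\le\omega(t)$, where $\omega(t)\to0$ as $t\to0$, and $\omega$ does not depend on the sequence $\theta_n$.*

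*Proof.* For $H\succeq0$, add independent observations $y_i=H^{1/2}e_{c_i}+\mathcal N(0,I_K)$, with standard normal null law. Let $Z(t,H)$ be the likelihood ratio of all observations, and put $f_n(t,H)=n^{-1}\mathbb E\log Z(t,H)$.

By (F2) and the Efron–Stein inequality over nodes, $\operatorname{Var}\log Z\le Cn$. The chain rule gives $0\le f_n(t,H)-f_n(0,H)\le t\log K$. We claim that
$$f_n(0,H)\to f(H):=\max_{R\succeq0}\big\{\Phi(R)+\tfrac12\langle R,H\rangle\big\}.\tag{10}$$

For fixed $\theta$ and Gaussian edges $n^{-1/2}(B_\ell)_{c_ic_j}+\mathcal N(0,1)$, statement (10) is Theorem 1.1 of Chen et al. (2022). We use tensor order two, i.i.d. rows $e_{c_i}$, and their parameters $(t,h)=(1/4,H/2)$.

To transfer this result, first replace $\pi_n$ by $\pi$. Changing the prior weights changes $\log Z$ by $o(n)$. Changing one true label changes $\mathbb E[\log Z\mid c]$ by $O(1)$, by (F2). So this replacement costs $o(n)$.

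Next replace the edges one at a time. In either model, an edge contributes
$$\frac1{2n}\mathbb E\big[\mathbb E\{(B_\ell)_{c_ic_j}\mid\text{other observations}\}^2\big]+o(1/n)$$
to $\mathbb E\log Z$, uniformly over the edges. This proves (10).

Now use $\delta H$ in place of $H$. Let $\Upsilon=\log Z(t,\delta H)-\log Z(t,0)$, the conditional log-likelihood ratio of $y$ given $\mathcal F_t$. Let $\Upsilon'$ be the sum over $i$ of the corresponding quantities for $y_i$ alone. Taylor expansion gives
$$\frac{\Upsilon'}n=\delta\Big\langle H,\frac1n\sum_im_ie_{c_i}^\top\Big\rangle-\frac\delta2\langle H,Q_n\rangle+O_{L^1}(\delta^{3/2}+n^{-1/2}).\tag{11}$$
The matrix $n^{-1}\sum_im_ie_{c_i}^\top-Q_n$ has mean zero. It tends to zero on average over $t$, by Lemma 1(ii) with $r=2$.

Write MI for mutual information, and let $\mathcal F_t^{-i}$ omit $z_i$. A $\chi^2$ bound followed by Pinsker's inequality gives
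$$\mathrm{MI}(y_i;y_{<i}\mid\mathcal F_t)\le C\delta\,\mathbb E\big|\mathbb E[e_{c_i}\mid\mathcal F_t,y_{<i}]-m_i\big|^2\le C\delta\,\mathrm{MI}(z_i;y\mid\mathcal F_t^{-i}).$$
The second inequality uses that $W$ is invertible and that the Bayes update by $z_i$ is Lipschitz.

The left sides sum to $\mathbb E(\Upsilon-\Upsilon')$. Revealing the labels as $t$ increases gives
$$\int_0^1\sum_i\mathrm{MI}(z_i;y\mid\mathcal F_t^{-i})\,dt=\mathrm{MI}(z;y\mid A)\le\mathrm{MI}(c;y)\le C\delta n.$$
Since $\mathbb Ee^{\Upsilon'-\Upsilon}=1$, we obtain $\int_0^1\mathbb E|\Upsilon-\Upsilon'|\,dt\le C\delta^2n+2$. Together with (11) and the variance bound, this yields
$$\limsup_n\int_0^1\mathbb E\Big|\langle H,Q_n(t)\rangle-\frac{2\,\mathbb E\Upsilon}{\delta n}\Big|\,dt\le C\sqrt\delta.\tag{12}$$
Letting $\delta\to0$ proves concentration.

Both $\mathbb E\Upsilon$ and $\mathbb EQ_n(t)$ increase with $t$. For every maximizer $R$ of $\Phi$, (10) gives $f(\delta H)-f(0)\ge\delta\langle H,R\rangle/2$. Hence (12) gives $\langle H,\bar Q\rangle\ge\langle H,R\rangle$ for all $H\succeq0$.

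Conversely, $\mathbb E\Upsilon'\le\mathbb E\Upsilon$ and (11) give
$$\operatorname{tr}\bar Q\le\frac2\delta\{f(\delta I_K)-f(0)+t\log K\}+C\sqrt\delta .$$
Take $\delta=\sqrt t$. As $t\to0$, the maximizers in (10) accumulate only at maximizers of $\Phi$, so the right side tends to $\operatorname{tr}Q$. Since $\bar Q\succeq Q$, this completes the proof. ∎

We next remove node $n$. Fix a sequence that is good for the network on $[n-1]$. Let $\mathcal F^-$ be the observations of that network and $\mu$ its posterior. A superscript $-$ marks its other quantities.

Let $P_0$ keep the law of $\mathcal F^-$ and give node $n$ independent null observations. Put $\chi_a=KW(a,z_n)$ if $z_n$ is revealed, and $\chi_a=1$ otherwise. Define
$$g_\ell=\frac1{\sqrt n}\sum_{j<n}Y^{(\ell)}_{nj}m_j^-,\qquad X_n=\frac1n\sum_{j<n}\dot m_j^-(m_j^-)^\top,$$
$$\Psi_a^\zeta(x)=\prod_{j<n}\prod_\ell\big\{1+n^{-1/2}(B_\ell+\zeta\dot B_\ell)_{ax_j}Y^{(\ell)}_{nj}\big\},$$
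$$\Lambda_a(M)=\exp\sum_\ell\big\{e_a^\top M_\ell g_\ell-\tfrac12e_a^\top M_\ell\bar QM_\ell^\top e_a\big\}.$$

By (G1), $X_n$ is bounded in $L^2$. Under $P_0$ and given $\mathcal F^-$, the $g_\ell$ are asymptotically independent $\mathcal N(0,\bar Q)$ vectors, with bounded exponential moments. The true law has density $\mathcal Z=\sum_a\pi_a\chi_a\mu(\Psi_a^0)$ with respect to $P_0$.

Write $U_n\simeq U_n'$ if both sequences are bounded in $L^p(P_0)$ for all $p<2$, and
$$\mathbb E_0\big|\mathbb E_0[(U_n-U_n')\phi(g,\chi)\mid\mathcal F^-]\big|\to0$$
for every bounded continuous $\phi$. This relation is preserved by bounded $\mathcal F^-$-measurable multipliers. By truncation, it is also preserved by any multiplier that is bounded in every $L^p$ and equals a continuous function of $(g,\chi)$ up to $o_P(1)$.

**Lemma 3** (Cavity). *Let $\partial^k$ be the $k$th derivative in $\zeta$ at zero, for fixed $k\geq0$. The following hold under $P_0$.*

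*(i) The variables $\partial^k\mu(\Psi_a^\zeta)$ and $1/\mathcal Z$ are bounded in every $L^p$, and*
$$\partial^k\mu(\Psi_a^\zeta)=\partial^k\Lambda_a(B+\zeta\dot B)+o_P(1).$$

*(ii) If $\bar Q\succ0$, then*
$$\partial^k\dot\mu(\Psi_a^\zeta)\simeq\partial^k\partial_\sigma\Lambda_a\big((B+\zeta\dot B)(I_K+\sigma X_n\bar Q^{-1})\big)\big|_{\sigma=0}.$$

*(iii) We have $m_1=m_1^-+o_P(1)$, $\dot m_1\simeq\dot m_1^-$ and $\hat{\mathcal I}_n=\hat{\mathcal I}_n^-+o_P(1)$.*

*Proof.* The bounds below are uniform over complex $|\zeta|\le1$, so Cauchy's formula transfers them to derivatives. The moment bounds follow as in (F2).

For $\xi_1,\dots,\xi_L\in\mathbb R^K$, put
$$\mathsf e_\xi=\prod_{j,\ell}\big(1+\mathrm i\,n^{-1/2}\xi_\ell^\top m_j^-Y^{(\ell)}_{nj}\big).$$
This variable is bounded in every $L^p$ and equals $\exp\sum_\ell(\mathrm i\xi_\ell^\top g_\ell+\frac12\xi_\ell^\top\bar Q\xi_\ell)+o_P(1)$. By trigonometric approximation, for variables not involving $\chi$ it suffices to test $\simeq$ against the $\mathsf e_\xi$.

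Both $\Psi_a^\zeta$ and $\mathsf e_\xi$ are products over $j$ of independent factors with mean one and variance $O(1/n)$. Let $\nu$ be an $\mathcal F^-$-measurable signed measure with marginals $\nu_T$. Expanding the products and using orthogonality gives
$$\mathbb E_0|\nu(\Psi_a^\zeta)|^2\le\sum_{r\ge0}\frac{C^r}{r!}\operatorname*{avg}_{|T|=r}\mathbb E\|\nu_T\|_1^2,\tag{13}$$
$$\mathbb E_0\big|\mathbb E_0[\nu(\Psi_a^\zeta)\mathsf e_\xi\mid\mathcal F^-]\big|\le\sum_{r\ge0}\frac{C^r}{r!}\operatorname*{avg}_{|T|=r}\mathbb E\|\nu_T\|_1.\tag{14}$$

Suppose that the averages in (13) are at most $C^{r+1}$. If each of them tends to zero, then $\partial^k\nu(\Psi_a^\zeta)\to0$ in $L^2$, and we call $\nu$ *strongly null*. If each average in (14) tends to zero, then $\partial^k\nu(\Psi_a^\zeta)\simeq0$, and we call $\nu$ *weakly null*.

Let $\bar\mu=\bigotimes_jm_j^-$. By (G1) and (G2), $\mu-\bar\mu$ is strongly null and its derivative is weakly null. We may therefore replace $\mu$ by $\bar\mu$ in (i) and (ii).

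The integral $\bar\mu(\Psi^\zeta_a)$ is a product over $j$ of factors uniformly close to one. A second-order expansion of its logarithm proves (i).

For (ii), integrate $\Psi_a^\zeta$ against $\bigotimes_j(m_j^-+\sigma\dot m_j^-)$ and test against $\mathsf e_\xi$. The result is
$$\prod_j\Big\{1+\frac{\mathrm i}n\sum_\ell\xi_\ell^\top m_j^-(m_j^-+\sigma\dot m_j^-)^\top(B_\ell+\zeta\dot B_\ell)e_a+O\Big(\frac{1+|\sigma\dot m_j^-|}{n^2}\Big)\Big\}.$$
Its derivative at $\sigma=0$ agrees, up to $o_{L^1}(1)$, with that of
$$\exp\Big\{\mathrm i\sum_\ell\xi_\ell^\top(\bar Q+\sigma X_n^\top)(B_\ell+\zeta\dot B_\ell)e_a\Big\}.$$
The conditional central limit theorem gives the same expression for the right side of (ii).

For (iii), take $\nu=(1\{x_1=b\}-m_1^-(b))\mu$. By (G1) and (G2), $\nu$ is strongly null and $\dot\nu$ is weakly null. Bayes' formula reads
$$m_1(b)-m_1^-(b)=\mathcal Z^{-1}\sum_a\pi_a\chi_a\nu(\Psi_a^0).$$
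This identity and its derivative give the first two claims.

Finally, for $\phi=S^-/\sqrt n$ or its square, (G1) makes $(\phi-\mu(\phi))\mu$ strongly null. Adding node $n$ therefore changes the posterior mean of $\phi$ by $o_P(1)$. Since $S-S^-$ is bounded in every $L^p$, the last claim follows from (7). ∎

### 4.4 Proof of Proposition 2

Put $\mathcal R(N)=\mathbb E[VNV]$. Call $\theta$ *stable* if $Q\succ0$ and $\mathcal R\mathcal B$ has spectral radius less than one. We show that regular parameters are stable, and that (3) has a unique solution at every stable parameter.

**Stability.** Gaussian interpolation shows that $\mathcal R$ is the derivative of $\Gamma\mapsto\mathbb E[mm^\top]$. Differentiating the fixed-point equation of Proposition 1 at $s=1$ gives
$$Q'=\mathcal R\mathcal B(Q+Q'),\qquad Q'\succeq0.$$
The map $\mathcal R\mathcal B$ is completely positive, so iteration gives $\sum_{k\ge1}(\mathcal R\mathcal B)^kQ\preceq Q'$. As $Q\succ0$, it follows that $(\mathcal R\mathcal B)^kI_K\to0$. A completely positive map attains its norm at the identity, which proves stability.

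**Uniqueness.** It suffices to show that $N=\mathcal B(\mathcal A(0,N))$ forces $N=0$. The difficulty is that $\mathcal B$ need not be a positive semidefinite operator.

Let $\Gamma=\mathcal B(Q)$, and let $\Pi$ project onto its range, which is the span of the ranges of the $B_\ell$. On the space $\{N:N=\Pi N\Pi\}$, use the inner product
$$(N,N')=\operatorname{tr}(N^\top QN'\Gamma^+),$$
where $\Gamma^+$ is the pseudoinverse. Define three self-adjoint operators by
$$(N',\mathsf RN)=\mathbb E\operatorname{tr}(N'VNV),\qquad (N',\mathsf PN)=\mathbb E[m^\top N'VN^\top m],\qquad \mathsf KN=\mathcal B(\Gamma^+N^\top Q).$$
Then $\mathsf P\succeq0$ and $\mathsf K\mathsf R=\mathcal B\mathcal R$. The equation becomes $N=\mathsf K(\mathsf R-\mathsf P)N$.

We need two inequalities. First, with $X=\Gamma^+N^\top Q$,
$$|(N,\mathsf KN)|=\Big|\sum_\ell\operatorname{tr}\{(B_\ell X)^2\}\Big|\le\sum_\ell|Q^{1/2}B_\ell XQ^{-1/2}|^2=(N,N).$$
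Thus $\|\mathsf K\|\le1$.

Second, apply (9) in $\mathcal M(0,Q)$ with $u=u'=0$ and $M_\ell=M_\ell'=N\Gamma^+B_\ell$. It gives
$$(N,(\mathsf I+\mathsf R-\mathsf P)N)=\mathbb E(m^\top\mathsf s)^2.$$
This is positive for $N\ne0$, because exponentials of distinct linear forms are linearly independent over the affine functions. Hence $\mathsf D:=\mathsf I+\mathsf R\succ\mathsf P$.

For $x\in[0,1]$, stability allows us to define the self-adjoint operator $\mathsf K_x=x(\mathsf I-x\mathsf K\mathsf R)^{-1}\mathsf K$. We have
$$\mathsf D^{-1}+\mathsf K_x=(\mathsf I-x\mathsf K\mathsf R)^{-1}(\mathsf I+x\mathsf K)\mathsf D^{-1}.$$
This operator is positive definite at $x=0$ and invertible for $x<1$. By continuity, $\mathsf K_1\succeq-\mathsf D^{-1}$.

Our equation is $N=-\mathsf K_1\mathsf PN$. Choosing $b<1$ with $\mathsf P\preceq b\mathsf D$, we obtain
$$(N,\mathsf PN)\le(\mathsf PN,\mathsf D^{-1}\mathsf PN)\le b\,(N,\mathsf PN).$$
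So $\mathsf PN=0$, and therefore $N=0$. ∎

By continuity, if $\theta$ is regular, then $\theta^s$ is stable for $s$ near $1$, and $\mathcal I_{\theta^s}\to\mathcal I_\theta$ as $s\to1$.

### 4.5 Proof of Theorem 1

**Part (i).** Fix $\epsilon$ with $s=1-3\epsilon>s_*(\theta)$. Condition on the labels and edges within $\mathcal V_0$. For each candidate, the triples $(y_{i1},y_{i2},y_{i3})$ are i.i.d. Their coordinates are independent given $c_i$, with transition matrices $W_1,W_2,W_3$. The joint law of two coordinates is $W_r^\top\operatorname{diag}(\pi)W_{r'}$. A lower bound on the quality therefore bounds all three inverses $W_r^{-1}$.

*A candidate of high quality exists.* We may argue along subsequences. Choose a good sequence of levels in $[\delta/2,\delta]$ for the network on $\mathcal V_0$. With probability tending to one, its actual noisy labels appear among the candidates.

Take $\theta'$ within $O(1/n)$ of $\theta_n$. By (F1), $\mathbb E|m_j'-m_j|\to0$. Exchangeability, (G2) and (G3) show that the averages of $m_jm_j^\top$ and $m_je_{c_j}^\top$ over each $\mathcal U_r$ converge to $\bar Q\succeq Q(\theta^s)$. Given $c_i=a$, the statistic in Step 2 is therefore asymptotically
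$$\mathcal N\big(\epsilon v^\top\mathcal B(\bar Q)e_a,\ \epsilon v^\top\mathcal B(\bar Q)v\big).$$

By Proposition 1, the columns of $\mathcal B(\bar Q)$ are distinct. So these $K$ means are distinct for generic $v$. The Gaussian kernel is strictly totally positive (Karlin, 1968). Hence the probabilities of the $K$ rounding intervals under these $K$ laws form an invertible matrix.

By compactness of $\{R:Q(\theta^s)\preceq R\preceq I_K\}$, some candidate has quality at least $\varsigma_0>0$ with probability tending to one. The constant $\varsigma_0$ does not depend on $\delta$.

*Selection.* The logarithm of the number of candidates is at most $Cn\delta\log(1/\delta)+O(\log n)$. For small $\delta$, Hoeffding's inequality and a union bound show that the selected candidate has quality at least $\varsigma_0/2$, with probability tending to one.

*Estimation.* Consider the map
$$(\pi,W_1,W_2,W_3)\mapsto\sum_a\pi_a\bigotimes_rW_r(a,\cdot).$$
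When $\pi>0$ and the $W_r$ are invertible, Kruskal's theorem says that this decomposition into $K$ terms is unique up to their order.

The derivative of the map is also injective. To check this, multiply by the inverses to reduce to $W_r=I_K$. The entries with exactly two equal indices determine the off-diagonal perturbations of the $W_r$. Zero row sums determine the diagonal perturbations, and the entries $(a,a,a)$ then determine that of $\pi$.

The inverse map is therefore Lipschitz, modulo permutations, around compact sets of such parameters. So Step 4 has error $O_P(n^{-1/2})$. The right side in Step 5 equals
$$W_1^\top\operatorname{diag}(\pi)B_\ell\operatorname{diag}(\pi)W_1+O_P(n^{-1/2}),$$
which gives the same rate for $\tilde B_\ell$. This argument applies to any fixed tuning pair, on the event that its selected quality is bounded below.

Finally, all $\hat\varsigma_j$ are at most one, and for one fixed index $\hat\varsigma_j$ is bounded below with probability tending to one. The selected index is therefore bounded, and its quality is bounded below. This proves (i).

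**Part (ii).** Choose $s>1$ with $Q(\theta^s)$ singular, and let $\Pi$ project onto its kernel. Take $\dot\pi=0$ and $\dot B_\ell=b_\ell\Pi$, for any $b\ne0$.

Under any $\theta_n\to\theta$, enlarge the network while keeping the same edge probabilities. Let $\bar S_k$ be the score of its first $k$ nodes, and put $i_k=\mathbb E\bar S_k^2$. These scores form a martingale, and $i_k\le Cn$ for $k\le sn$. So there is $k\in(n,sn]$ with $i_k-i_{k-1}\le C$. Along a subsequence, $k/n\to s'\le s$.

In the network on $k$ nodes, $S_k$ is centered given the edges within $[k-1]$. By exchangeability and Cauchy–Schwarz, for every $t$,
$$i_n\le i_k=k\,\mathbb E[S_k(\bar S_k-\bar S_{k-1})]\le Cn\,\big\|\mathbb E[S_k\mid\mathcal F_t]\big\|_2 .$$

Along a good sequence, Lemma 3(i) shows that $\mathbb E[S_k\mid\mathcal F_t]$ converges, with its moments, to $m^\top\mathsf s(0,\sqrt{s'}\dot B/2)$ in the one-node model for $\theta^{s'}$. The second moment of this limit is at most $C\operatorname{tr}(\Pi\bar Q)$. Since $Q(\theta^{s'})\preceq Q(\theta^s)$, Lemma 2 bounds this by $C\omega(t)$. Letting $t\to0$ gives $i_n=o(n)$.

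The total variation distance in the theorem is at most the integral of $\sqrt{i_n/n}$ along $\theta+\sigma h/\sqrt n$, for $0\le\sigma\le M$. It tends to zero by dominated convergence. The same holds for some slowly diverging $M_n$, which rules out the property in (i). ∎

### 4.6 Proof of Theorem 2

The proof uses Lemma 4 below, which gives local asymptotic normality when a vanishing fraction of noisy labels is revealed. We place the network between two such experiments. Write $\mathcal L_n$ for the left side of (5).

**Upper experiment.** Take $t_n$, $\mathcal L_n^+$ and $\Delta_n^+$ from Lemma 4, and put
$$\bar{\mathcal L}_n=|G|^{-1}\sum_{\gamma\in G}\mathcal L_n^+(\gamma h_n).$$
This is the likelihood ratio when the noisy labels are permuted by an unobserved uniform element of $G$. In particular, $\mathcal L_n=\mathbb E[\bar{\mathcal L}_n\mid A]$.

As $\mathcal I_\theta$ is $G$-invariant, $\bar{\mathcal L}_n$ has the expansion in (5). Hence $\mathbb E\bar{\mathcal L}_n^{1/2}$ converges to a number $\mathcal H(\mathcal I_\theta,h)$, which is continuous in both arguments. We shall prove
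$$\limsup_n\mathbb E\mathcal L_n^{1/2}\le\mathcal H(\mathcal I_\theta,h).\tag{15}$$
This implies (5), because $\mathcal L_n$ is tight and
$$\mathbb E\mathcal L_n^{1/2}-\mathbb E\bar{\mathcal L}_n^{1/2}=\mathbb E\frac{(\bar{\mathcal L}_n^{1/2}-\mathcal L_n^{1/2})^2}{2\mathcal L_n^{1/2}} .$$

**Lower experiment.** Take $\epsilon$ so small that $s=1-3\epsilon>s_*(\theta)$ and $\theta^s$ is stable. Run Algorithm 1 with sufficiently small $\delta$, and relabel its output to be nearest to $\theta$.

Section 4.5 applies under both $\theta_n$ and $\theta_n+h_n/\sqrt n$. With probability tending to one, $\tilde W_1^{-1}$ is bounded by a constant, and there is $\gamma\in G$ such that
$$e_a^\top W_1\tilde W_1^{-1}=e_{\gamma a}^\top+O_P(n^{-1/2}).$$

Retain the network on $\mathcal V'=(\mathcal V_0\setminus\mathcal U_1)\cup\mathcal V_3$. Its parameter tends to $\theta^s$, and its local direction tends to $h^s=(\sqrt s\dot\pi,s\dot B)$.

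Fix $\eta'>0$ so small that $\eta'\tilde W_1^{-1}+(1-\eta')J_K/K$ is a stochastic matrix with probability tending to one. Let $t_n'\to0$ be given by Lemma 4 for the retained network and the noise parameter $\eta'$.

Choose Binomial$(|\mathcal V'|,t_n')$ nodes from $\mathcal V_3$, which is possible with probability tending to one. Pass their variables $y_{i1}$ through this stochastic matrix.

Condition on all labels and on all edges except those between $\mathcal V_3$ and $\mathcal U_1$. The outputs are then independent. Each has a law within $O_P(n^{-1/2})$, uniformly, of that of a noisy label of $\gamma c_i$ with parameter $\eta'$. These target probabilities are bounded below. The squared Hellinger distance between the two product laws is therefore $O_P(t_n')=o_P(1)$.

Finally, permute the nodes of $\mathcal V'$ uniformly, and apply an independent uniform element of $G$ to the outputs. The latter step removes the dependence on $\gamma$. We have constructed a Markov kernel whose output is, under both parameters, within $o(1)$ in total variation of the upper experiment for the retained network.

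Hellinger affinity cannot decrease under a kernel, so
$$\limsup_n\mathbb E\mathcal L_n^{1/2}\le\mathcal H(\mathcal I_{\theta^s},h^s).$$
Letting $\epsilon\to0$ proves (15), and hence (i).

**Remaining statements.** If $\mathcal I_\theta(h)=0$, then (5) makes every multiple of $h$ asymptotically indistinguishable from zero. Theorem 1(i) then forces $h=0$.

If $h$ is fixed by $G$, then (5) shows that $\Delta_n^+(h)$ is within $o_P(1)$ of a function of $A$. It is bounded in $L^4$, so it is within $o_{L^2}(1)$ of its conditional mean $\Delta_{n,\theta_n}(h)$. This proves (ii).

Apply (i) and (ii) at $\theta$ and at $\theta+h_n/\sqrt n$, for bounded $G$-invariant $h_n$. Comparing the expansions gives
$$\Delta_{n,\theta+h_n/\sqrt n}=\Delta_{n,\theta}-\mathcal I_Gh_n+o_P(1).$$

The point $\bar\theta$ lies within $O_P(n^{-1/2})$ of one of the relabellings of $\theta$ in $\Theta_G$, each of which has stabilizer $G$. With arbitrarily high probability, it thus belongs to a deterministic set of grid points of bounded size. We may therefore substitute it in the last display. Up to relabelling, this gives $\bar{\mathcal I}\to\mathcal I_G$, and then (iii). ∎

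**Lemma 4.** *Let $\theta$ be stable, $\theta_n\to\theta$ and $0<\eta<1$. There is $t_n\to0$ with the following property. For all $h_n\to h$, the likelihood ratio $\mathcal L_n^+(h_n)$ of $\theta_n+h_n/\sqrt n$ to $\theta_n$ on $\mathcal F_{t_n}$ satisfies*
$$\log\mathcal L_n^+(h_n)=\Delta_n^+(h)-\tfrac12\mathcal I_\theta(h)+o_P(1),$$
*where $\Delta_n^+(h)=n^{-1/2}\mathbb E[S\mid\mathcal F_{t_n}]\overset d\to\mathcal N(0,\mathcal I_\theta(h))$.*

*Proof.* We first compute the observed information along a sequence that is good for the network on $[n-1]$, with a small limit $t$. By Lemma 2, $\bar Q\succeq Q\succ0$.

*One node.* Let a superscript $\sigma$ denote evaluation under $\theta_n+\sigma h$. The posterior of $c_n$ is proportional to $\chi_a\pi_a^\sigma\mu^\sigma(\Psi_a^\sigma)$. The posterior mean of $S_n^\sigma$ is
$$\frac{\sum_a\chi_a(\dot\pi_a+\frac12\pi_a^\sigma\partial_\zeta)\mu^\sigma(\Psi_a^\zeta)\big|_{\zeta=\sigma}}{\sum_a\chi_a\pi_a^\sigma\mu^\sigma(\Psi_a^\sigma)} .$$
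Let $\iota_n$ be minus its derivative at zero, and define $\iota_i$ likewise for the other nodes. Then $\hat{\mathcal I}_n=n^{-1}\sum_i\iota_i$.

For a matrix $X$, put
$$M_\ell=\dot B_\ell+B_\ell X\bar Q^{-1},\qquad \mathsf s=\mathsf s(u,M),\qquad \mathsf s'=\mathsf s(u,\dot B/2).$$
Differentiating and applying Lemma 3 gives, at $X=X_n$,
$$\dot m_nm_n^\top\simeq V\mathsf s\,m^\top,$$
$$\iota_n\simeq\sum_am_a\Big\{u_a^2+\frac12\sum_\ell(\dot B_\ell\bar QM_\ell^\top)_{aa}-\frac12\mathsf s_a(0,\dot BX\bar Q^{-1})\Big\}-\mathsf s'^\top V\mathsf s .$$
On the right, $m$ and $V$ are the posterior functions of $\mathcal M(t,\bar Q)$, evaluated at $(g,\chi)$. Multiplication by $\mathcal Z$ transfers these relations to the true law. Under that law, $(g,\chi)$ given $\mathcal F^-$ asymptotically follows $\mathcal M(t,\bar Q)$.

For fixed $X$, the means of the two right sides are affine functions $\mathcal A_t(X)$ and $\mathcal J_t(X)$. The second is
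$$\mathcal J_t(X)=\mathbb E[\mathsf s_c'\mathsf s_c]-\mathbb E[\mathsf s'^\top V\mathsf s]=\mathbb E[(m^\top\mathsf s')(m^\top\mathsf s)].$$

At $(t,\bar Q)=(0,Q)$, identity (8) turns $X=\mathcal A_t(X)$ into (3). At its solution, (9) turns $\mathcal J_t(X)$ into (4). The coefficients are continuous in $(t,\bar Q)$. By Section 4.4, for small $t$ there is thus a unique fixed point $X_t$. By Lemma 2, $\mathcal I_t:=\mathcal J_t(X_t)$ tends to $\mathcal I_\theta(h)$ as $t\to0$, uniformly over the possible $\bar Q$.

*Concentration.* Put $\phi=\tanh(\hat{\mathcal I}_n-\mathcal I_t)$ and $\phi^-=\tanh(\hat{\mathcal I}_n^--\mathcal I_t)$. Then $\phi-\phi^-\to0$ in probability, by Lemma 3(iii).

Exchangeability gives $\mathbb E[\phi\,\dot m_1m_1^\top]=\mathbb E[\phi\,\dot m_nm_n^\top]$. Apply Lemma 3(iii) on the left and the one-node calculation on the right. The $L^p$ bounds in the definition of $\simeq$ justify replacing $\phi$ by $\phi^-$. We obtain
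$$\mathbb E[\phi^-X_n]=\mathbb E[\phi^-\mathcal A_t(X_n)]+o(1).$$
Invertibility gives $\mathbb E[\phi^-(X_n-X_t)]\to0$. Consequently,
$$\mathbb E[\phi(\hat{\mathcal I}_n-\mathcal I_t)]=\mathbb E[\phi(\iota_n-\mathcal I_t)]=\mathbb E\big[\phi^-\{\mathcal J_t(X_n)-\mathcal J_t(X_t)\}\big]+o(1)\to0 .$$
By the choice of $\phi$, $\hat{\mathcal I}_n\to\mathcal I_t$ in probability, and hence in $L^2$.

Any sets of levels with measure bounded below contain a good subsequence. Therefore
$$\limsup_n\frac1\delta\int_0^\delta\mathbb E\{\hat{\mathcal I}_n(t)-\mathcal I_\theta(h)\}^2dt\le\omega'(\delta),\tag{16}$$
where $\omega'(\delta)\to0$ as $\delta\to0$, and $\omega'$ does not depend on the sequence $\theta_n$.

*Expansion.* Let $r_n(t,h)$ be the remainder in the claimed expansion at level $t$. By Taylor's formula,
$$r_n(t,h)=-\int_0^1(1-\sigma)\big\{\hat{\mathcal I}_n(t)\big|_{\theta_n+\sigma h/\sqrt n}-\mathcal I_\theta(h)\big\}\,d\sigma .$$
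Apply (16) to each sequence $\theta_n+\sigma h/\sqrt n$, and change measure using (F1) and Cauchy–Schwarz. This gives
$$\lim_{\delta\to0}\limsup_n\frac1\delta\int_0^\delta\mathbb E|r_n(t,h)|\,dt=0 .$$

By diagonalization, there is $t_n\to0$ such that $\mathbb E|r_n(t_n,h)|\to0$ on a countable dense set of directions. By (F1) and the score bounds, $r_n$ is uniformly Lipschitz into $L^1$ on bounded sets of $h$. The expansion follows for all $h_n\to h$.

Finally, the likelihood ratios have mean one and are uniformly integrable. Every limit $\Delta$ of $\Delta_n^+(h)$ thus satisfies $\mathbb Ee^{x\Delta}=e^{x^2\mathcal I_\theta(h)/2}$ for all real $x$. This proves normality. ∎

### 4.7 Proof of Theorem 3

**Part (i).** By Proposition 1, we may take $\beta=0$. If $\alpha=0$, then $\max\Phi=\Phi(J_K/K^2)\le0$.

On the other hand, $\frac12\langle I_K/K,\Gamma\rangle-\psi(\Gamma)$ is the mutual information in (2), which is at most $\log K$. Hence
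$$\Phi(I_K/K)\ge(K-1)|\lambda|^2/4-\log K.$$
This gives $\lambda_c^2\le4\log K/(K-1)$.

For permutation-invariant $R$, convexity of $\psi$ (Chen et al., 2022, Lemma 2.3) restricts the infimum in $\Phi$ to invariant $\Gamma$. As $x\to0$,
$$\psi(x'J_K+xKP)=x'/2+(K-1)x^2/4+o(x^2).$$
Therefore
$$\Phi(J_K/K^2+xP/K)=(K-1)(|\lambda|^2-1)x^2/4+o(x^2),$$
which gives $\lambda_c\le1$. Regularity almost everywhere follows from Remark 1.

For $K=2$, the fixed-point equation is $\alpha=F(|\lambda|^2\alpha)$, where $F(x)=\mathbb E\tanh^2(x+\sqrt xZ)$. This function is strictly concave, with $F(0)=0$ and $F'(0)=1$ (Deshpande et al., 2017). So $\alpha=0$ for $|\lambda|\le1$. For $|\lambda|>1$, the positive solution is unique and satisfies $|\lambda|^2F'(|\lambda|^2\alpha)<1$. The implicit function theorem gives regularity.

**Part (ii).** Here $u=0$ and $D=(\dot\beta^\top\beta)J_K+K\alpha(\dot\lambda^\top\lambda)P$. The solution of (3) is permutation invariant and satisfies $\mathbf 1^\top X=0$, so $X=xP/K$. Taking traces in (3) and using $V\mathbf 1=0$ gives
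$$x=\kappa\big\{\alpha\dot\lambda^\top\lambda/|\lambda|^2+x\big\}.$$
Uniqueness implies $\kappa\ne1$. Moreover,
$$\sum_\ell\operatorname{tr}(\dot B_\ell Q\dot B_\ell Q)=|\dot\beta|^2+(K-1)\alpha^2|\dot\lambda|^2,\qquad\operatorname{tr}(DX)=(K-1)\alpha x\,\dot\lambda^\top\lambda .$$
Substitution in (4) gives (6). Positive definiteness gives $|\kappa|<1$.

**Part (iii).** Put $a_\ell=\sqrt n(p_\ell-q_\ell)/\sqrt{v_\ell}$, so that $a\to\sqrt K\lambda$. Then
$$\tau_n^*-\tau_n^w=|a|^2\sin^2\angle\big(a,(w_\ell\sqrt{v_\ell})_\ell\big).$$
Moving from $\theta$ to $\theta+h/\sqrt n$ multiplies $v_\ell$ by $1+o(n^{-1/2})$. It changes $a$ by $\sqrt{K/n}\,(\dot\lambda+o(1))$.

Given $w$, define $x\perp\lambda$ by
$$(w_\ell\sqrt{v_\ell})_\ell\propto a+\sqrt{K/n}\,x,$$
with $a$ and $v$ evaluated at $\theta$. Set $|x|=\infty$ if no such vector exists. For each fixed $M'$, the loss at $\theta+h/\sqrt n$ satisfies
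$$\min\{M',\,n(\tau_n^*-\tau_n^w)\}=\min\{M',\,K|x-\dot\lambda_\perp|^2\}+o(1),$$
uniformly over $w$ and bounded $h$.

For $\hat w$, we have $x=\sqrt n(\hat\lambda-\lambda)_\perp+o_P(1)$. By Theorem 2(iii) and (6), its limit is centered Gaussian with variance $2/\{(K-1)\alpha^2\}$ in each of $L-1$ orthogonal directions. This proves the $\chi^2$ limit.

For the lower bound, apply the local asymptotic minimax theorem to the truncated quadratic loss above, and then let $M'\to\infty$. ∎
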